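# A short convergence proof for the annealing stochastic approximation Monte Carlo algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorems of Liang (2007) for the stochastic approximation Monte Carlo (SAMC) algorithm and its space annealing version, ASAMC. We assume Liang's minorization condition on the proposal, his gain factors $\gamma_t=\min(1,t_0/t)^\eta$ with $1/2<\eta\le1$, and a starting point outside a null set. Then the log-weights converge almost surely up to a common shift, and the samples converge in total variation to a distribution on the limiting sample space. If $\eta<1$, or if $t_0$ exceeds the reciprocal of the smallest limiting sampling frequency, the mean squared error of the centered log-weights is $O(\gamma_t)$ and the total variation distance is $O(\sqrt{\gamma_t})$. These results follow from one recursion for the sum of the exponentiated errors. No separate stability argument is needed, and the only convergence theorem imported is the one for supermartingales. The unbiasedness and symmetry assumptions of the original rate theorem are removed.

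**Keywords** Convergence rate · Lyapunov function · Markov chain Monte Carlo · Stochastic approximation · Wang–Landau algorithm

## 1 Introduction

Since the work of Wang and Landau (2001), samplers that penalize the energy levels they have already visited have become a standard way to explore a rugged energy function $U(x)$. SAMC (Liang et al. 2007) is one of them. It divides the sample space into subregions and learns one log-weight for each, so that the subregions are eventually visited with prescribed frequencies. For neural network training, Liang (2007) introduced ASAMC, which also discards the subregions lying far above the lowest energy found so far.

The main result of that paper is that ASAMC converges weakly, at rate $1/\sqrt t$, toward a neighborhood in energy of the global minimizers. Formally it consists of three theorems, on almost sure convergence of the log-weights (Theorem 8.2), convergence of the target distributions (Theorem 8.3), and a mean square bound (Theorem 8.4). The first rests on the general theory of Andrieu et al. (2005), with most hypotheses verified in Liang et al. (2007). The third has a separate proof. It assumes that each update is conditionally unbiased and that the errors in the subregion probabilities are symmetrically distributed. The theorems are transferred to ASAMC by passing to the limiting sample space, without an estimate of the time needed to reach it.

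Later work has concentrated on stability, that is, on showing that the log-weights do not escape to infinity. Atchadé and Liu (2010) and Jacob and Ryder (2014) studied flat histogram versions of the algorithm. Fort et al. (2015) treated deterministic gains and a linearized update. They proved a recurrence theorem for the weights, controlled the Markov noise, and then applied a theorem of Andrieu et al. (2005). The work closest to ours is Dai and Liu (2020), who considered uniform frequencies on a fixed space. Their argument first obtains almost sure convergence in the same way, with a Lyapunov function proportional to $\sum_i(e^{-\xi_i}-1)$, where $\xi$ is the centered error of the log-weights. It then derives an $O(1/t)$ mean square bound from strong convexity on a compact set containing the iterates.

In this paper, stability, convergence and rate are obtained together. We reverse the sign in the function of Dai and Liu and work with

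$$V(\xi)=\sum_i\left(e^{\xi_i}-1\right),\qquad \sum_i\xi_i=0. \tag{1}$$

A two-line calculation shows that the mean drift of $V$ is at most $-aV$ on the whole space, where $a$ is the smallest limiting sampling frequency. So the iterates never have to be confined to a compact set. Annealing contributes only a small error term to the resulting recursion.

The supporting techniques are known. Exponential Lyapunov functions for processes with bounded steps go back at least to Hajek (1982). Removing Markov noise with the Poisson equation is due to Métivier and Priouret (1987); see also Benveniste et al. (1990) and Kushner and Yin (2003). The supermartingale step is that of Robbins and Siegmund (1971). Liu et al. (2026) recently derived almost sure and mean square results from one Poisson-corrected drift inequality when the mean field comes from a contraction. Haque and Maguluri (2024) gave mean square bounds for Lyapunov functions comparable to a squared norm. Neither setting covers SAMC, whose mean field is bounded.

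Section 2 defines the algorithms and summarizes the results. Section 3 explains the choice of $V$ on an example. Section 4 discusses the scope of the argument, and Sect. 5 concludes. The formal statements and complete proofs are in the Appendix.

## 2 The algorithms and their limits

### 2.1 The SAMC algorithm

Let $\mathcal X$ be a sample space with a $\sigma$-finite reference measure $dx$, partitioned into measurable subregions $E_1,\dots,E_m$. Write $J(x)=i$ for $x\in E_i$, and let $\mathbf e(x)$ be the vector of indicators of the subregions. Let $\psi\ge0$ satisfy $0<\int\psi\,dx<\infty$, and put $g_i=\int_{E_i}\psi\,dx$. The desired frequencies form a probability vector $\pi$ with positive entries. From given $x_0$ and $\theta_0\in\mathbb R^m$, the algorithm repeats two steps.

(i) Draw $x_{t+1}$ from $x_t$ by one Metropolis–Hastings (MH) step with proposal density $q$ and target

$$p_t(x)\propto\psi(x)\exp\{-\theta_{tJ(x)}\}. \tag{2}$$

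(ii) Set

$$\theta_{t+1}=\theta_t+\gamma_{t+1}\big(\mathbf e(x_{t+1})-\pi\big). \tag{3}$$

Liang's algorithm also adds a constant to all coordinates whenever $\theta_t$ leaves a large box. This changes neither $x_t$ nor $p_t$, so we omit it; see the remark after Theorem 6.1.

We make two assumptions on the design.

**(C$_1$)** There is $c>0$ such that $q(x,y)\ge c\,\psi(y)$ for all $x,y\in\mathcal X$.

**(C$_2$)** $\gamma_t=[t_0/\max(t_0,t)]^\eta$, where $t_0>1$ and $1/2<\eta\le1$.

Condition (C$_1$) follows from Liang's standing minorization condition, his equation (6), by fixing one value of $\theta$ there. It holds, for example, if $\mathcal X$ is compact, $\psi$ is bounded, and $q$ is continuous and positive. From (C$_2$) we use only that $\gamma_t$ is non-increasing and that, for $t\ge1$,

$$\frac1t\le\gamma_t\le1,\qquad \sum_t\gamma_t^2<\infty,\qquad \frac{\gamma_t}{\gamma_{t+1}}=1+(\kappa+o(1))\gamma_{t+1}, \tag{4}$$

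where $\kappa=0$ if $\eta<1$ and $\kappa=1/t_0$ if $\eta=1$. Hence it does not matter whether (3) is written with $\gamma_t$ or $\gamma_{t+1}$. Put $\Gamma_t=\gamma_1+\dots+\gamma_t$.

### 2.2 The ASAMC algorithm

Now let the subregions be energy bands $E_i=\{u_{i-1}<U\le u_i\}$, with $u_0=-\infty$ and $u_m=\infty$. Fix $\Delta>0$, and let $\ell(x)$ be the index of the band containing the energy $U(x)+\Delta$. At iteration $t$, ASAMC restricts the target (2) to

$$\mathcal X^{(t)}=\bigcup_{i\le k_t}E_i,\qquad k_t=\min_{s\le t}\ell(x_s),$$

and rejects proposals outside this set. Since $J\le\ell$, we always have $x_t\in\mathcal X^{(t)}$. SAMC, with an arbitrary partition, is the case $\ell\equiv m$, so we treat both algorithms together.

Let $k$ be the smallest integer for which $A=\{x:\ell(x)=k\}$ has positive $\psi$-mass. The set of $x$ with $\psi(x)=0$, $g_{J(x)}=0$ or $\ell(x)<k$ has $\psi$-mass zero, so almost surely no move enters it. Our last assumption is the following.

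**(C$_3$)** The starting point $x_0$ lies outside this null set.

We delete the null set from $\mathcal X$. In the setting of Liang's Theorem 8.2 it is empty. Define

$$I=\{i\le k:g_i>0\},\qquad n=|I|,\qquad \mathcal X^*=\bigcup_{i\in I}E_i,\qquad T=\inf\{t\ge0:x_t\in A\}.$$

Then $A\subset\mathcal X^*\subset\mathcal X^{(t)}$ for all $t$, and $\mathcal X^{(t)}=\mathcal X^*$ for $t\ge T$. For SAMC, $T=0$. For ASAMC, let $u_{\min}$ be the essential infimum of $U$ under $\psi\,dx$. Then $u_{k-1}\le u_{\min}+\Delta\le u_k$, so $\mathcal X^*=\{U\le u_k\}$ is the neighborhood $\{U<u_{\min}+\Delta\}$ with its threshold rounded up to a band boundary.

The frequencies of the unused subregions are shared equally among the others. Put $\aleph=n^{-1}\sum_{j\notin I}\pi_j$ and, for $i\in I$,

$$\pi_i^*=\pi_i+\aleph,\qquad \theta_i^*=\log\frac{g_i}{\pi_i^*},\qquad p_*(x)=\frac{\pi_i^*\psi(x)}{g_i}\quad(x\in E_i).$$

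Set $p_*=0$ off $\mathcal X^*$, and let $a=\min_{i\in I}\pi_i^*$. The centered error of the log-weights is

$$\xi_{ti}=(\theta_{ti}-\theta_i^*)-\frac1n\sum_{j\in I}(\theta_{tj}-\theta_j^*),\qquad i\in I.$$

Under (C$_1$)–(C$_3$), Theorem 6.1 shows that $\xi_t\to0$ almost surely. Theorem 6.2 shows that both $p_t$ and the law of $x_t$ converge to $p_*$. If also $\eta<1$ or $t_0>1/a$, Theorem 6.3 bounds the mean squared error by a multiple of $\gamma_t$. For $\eta=1$ this gives the rate $1/\sqrt t$.

## 3 An illustrative example

Take $\mathcal X=\{1,2\}$, with each point a subregion, and run SAMC with $\psi\equiv1$, $q\equiv1/2$ and $\pi=(1/2,1/2)$. Write $\xi=(s,-s)$. The mean dynamics is $\dot s=-\frac12\tanh s$. For Liang's Lyapunov function $v=\frac14\tanh^2s$, for the squared error, and for $V=2(\cosh s-1)$, the relative rates of decay at $s\ne0$ are

$$-\frac{\dot v}{v}=\frac1{\cosh^2s},\qquad -\frac{(s^2)^{\textstyle\cdot}}{s^2}=\frac{\tanh s}{s},\qquad -\frac{\dot V}{V}=\frac12+\frac1{2\cosh s}.$$

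The first two vanish as $|s|\to\infty$, so those functions need separate control of large excursions. Such excursions do occur, because the chain can stay at one point for any prescribed time. The third rate is always at least $a=1/2$.

The example also shows why the unbiasedness assumption should be removed. If $x_t=1$ and $s>0$, then $x_{t+1}=1$ with probability $1/2$, whereas $p_t(1)<1/2$. So the assumption fails even here.

## 4 Discussion and future work

For SAMC the proof has three steps: the drift inequality (Lemma 6.1), the Poisson equation (Lemma 6.2), and an expansion of the exponential function (Lemma 6.4). The second step is also present in earlier proofs. The other two replace the recurrence theorem, the general convergence theorem for stochastic approximation, and the separate argument for the rate. Lemma 6.3 is needed only for annealing.

Condition (C$_1$) is essential to this argument, as Liang's condition (6) is to his. His Theorem 8.2 describes the proposal as global, but his proof uses (6), and we make no claim under positivity of $q$ alone. We also do not treat the local proposals of Liang et al. (2007), for which mixing need not be uniform in $\theta$. It would be interesting to extend the method to them. Our constants depend on $c$ and on the smallest $g_i$, and can be very large. We do not claim that the threshold $t_0>1/a$ is optimal.

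## 5 Conclusion

Under the minorization condition and the gain factors of Liang (2007), one recursion for the function (1) proves almost sure convergence of SAMC and ASAMC. The same recursion gives the mean square rate $O(\gamma_t)$ when $\eta<1$ or $t_0>1/a$, without unbiasedness, symmetry or boundedness assumptions on the iterates.

## Appendix

Section 6.1 states the published result that we use and fixes notation. Section 6.2 derives the recursion, and Sect. 6.3 deduces the three theorems. Conditions (C$_1$)–(C$_3$) are in force throughout.

### 6.1 A published result and notation

We use Doob's theorem in the following form: *a supermartingale that is bounded below by an integrable random variable converges almost surely to a finite limit* (Williams 1991, Chap. 11).

Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the supremum norm of a function, and $d(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The constants in $C$ and $O(\cdot)$ are deterministic and do not depend on $t$, $x$ or $\xi$.

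Let $\mathbb R_0^I$ be the set of vectors indexed by $I$ whose coordinates sum to zero. For $\xi\in\mathbb R_0^I$, let $f_\xi$ be the density (2) on $\mathcal X^*$ with log-weights $\theta^*+\xi$, and let $K_\xi$ be its MH kernel. Thus $f_0=p_*$, and $f_\xi$ gives $E_i$ the probability

$$P_i(\xi)=\frac{\pi_i^*e^{-\xi_i}}{\sum_{j\in I}\pi_j^*e^{-\xi_j}}.$$

From now on $\mathbf e$ is restricted to the coordinates in $I$. For $x\in\mathcal X^*$, the average of $\mathbf e_i(x)-\pi_i$ over $I$ is $\aleph$. Hence, for $t\ge T$,

$$p_t=f_{\xi_t},\qquad x_{t+1}\sim K_{\xi_t}(x_t,\cdot),\qquad \xi_{t+1}=\xi_t+\gamma_{t+1}\big(\mathbf e(x_{t+1})-\pi^*\big). \tag{5}$$

For any log-weights $\theta$ and any $x,y$ in the current sample space, (C$_1$) bounds the density of an accepted move from $x$ to $y$:

$$\min\Big\{q(x,y),\ q(y,x)\frac{\psi(y)}{\psi(x)}e^{\theta_{J(x)}-\theta_{J(y)}}\Big\}\ \ge\ c\,\psi(y)\min\big\{1,e^{\theta_{J(x)}-\theta_{J(y)}}\big\}. \tag{6}$$

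### 6.2 Four lemmas

**Lemma 6.1** *Let $V(\xi)=\sum_{i\in I}(e^{\xi_i}-1)$. For every $\xi\in\mathbb R_0^I$,*

$$\sum_{i\in I}e^{\xi_i}\big(\pi_i^*-P_i(\xi)\big)\ge aV(\xi)\qquad\text{and}\qquad |\xi|^2\le2nV(\xi).$$

*Remark* The first inequality is a close relative of the comparisons between differently weighted arithmetic and geometric means in Dragomir (2006) and Aldaz (2010). We prove it directly.

*Proof* Put $w_i=e^{\xi_i}$, so that $P_i=\pi_i^*h/w_i$ for some $h>0$. We have $\sum(\pi_i^*-P_i)=0$ and $\sum1/w_i\ge\sum(1-\xi_i)=n$. Therefore

$$\begin{aligned}\sum w_i(\pi_i^*-P_i)&=\sum(w_i-h)(\pi_i^*-P_i)=\sum\pi_i^*\frac{(w_i-h)^2}{w_i}\\&\ge a\sum\Big(w_i-2h+\frac{h^2}{w_i}\Big)\ge a\big[V(\xi)+n(h-1)^2\big].\end{aligned}$$

For the second inequality, $V=\sum(e^{\xi_i}-1-\xi_i)\ge\frac12\sum(\xi_i^+)^2$ and $|\xi|\le\sum\xi_i^+$. Apply the Cauchy–Schwarz inequality. □

**Lemma 6.2** *There is $\varepsilon>0$ such that, for all $\xi,\xi'\in\mathbb R_0^I$ and $x\in\mathcal X^*$,*

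$$K_\xi(x,\cdot)\ge\varepsilon f_\xi,\qquad d(f_\xi,f_{\xi'})\le2|\xi-\xi'|,\qquad d\big(K_\xi(x,\cdot),K_{\xi'}(x,\cdot)\big)\le2|\xi-\xi'|. \tag{7}$$

*Moreover, there are functions $G_\xi:\mathcal X^*\to\mathbb R_0^I$ with*

$$K_\xi(\mathbf e+G_\xi)=P(\xi)+G_\xi,\qquad \|G_\xi\|\le1/\varepsilon,\qquad \|G_\xi-G_{\xi'}\|\le C|\xi-\xi'|. \tag{8}$$

*Remark* This lemma is standard; compare Proposition 3.1 and Lemmas 4.6–4.7 of Fort et al. (2015).

*Proof* Let $\theta=\theta^*+\xi$, and let $j\in I$ minimize $\theta_j$. The normalizing constant of $f_\xi$ is at least $g_je^{-\theta_j}$. So the right side of (6) is at least $c\,\psi(y)e^{\theta_j-\theta_{J(y)}}\ge c\,g_jf_\xi(y)$, and we may take $\varepsilon=c\min_{i\in I}g_i$.

Passing from $\xi$ to $\xi'$, or back, multiplies the density and every acceptance probability by at least $e^{-2|\xi-\xi'|}\ge1-2|\xi-\xi'|$. This gives the other two bounds in (7).

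The kernel $Q_\xi(x,\cdot)=K_\xi(x,\cdot)-\varepsilon f_\xi$ is non-negative and has mass $1-\varepsilon$. Put

$$H_\xi=\mathbf e-P(\xi),\qquad G_\xi=\sum_{r\ge1}Q_\xi^rH_\xi.$$

Since $H_\xi$ takes values in $\mathbb R_0^I$ and $\|H_\xi\|\le1$, the function $G_\xi$ takes values there too, and $\|G_\xi\|\le1/\varepsilon$. On functions of $f_\xi$-mean zero, such as $H_\xi$, the operator $Q_\xi$ agrees with $K_\xi$ and preserves the mean. Hence

$$G_\xi=Q_\xi(H_\xi+G_\xi)=K_\xi(H_\xi+G_\xi),$$

which is the equation in (8). Subtracting the first of these identities at $\xi'$ from the one at $\xi$ gives

$$G_\xi-G_{\xi'}=Q_\xi(G_\xi-G_{\xi'})+Q_\xi(H_\xi-H_{\xi'})+(Q_\xi-Q_{\xi'})(H_{\xi'}+G_{\xi'}).$$

The first term on the right has norm at most $(1-\varepsilon)\|G_\xi-G_{\xi'}\|$, and the others are $O(|\xi-\xi'|)$ by (7). This proves the Lipschitz bound. □

**Lemma 6.3** *For every $b>0$ there is $C_b$ such that $\mathbb P(T>t)\le C_b\,e^{-b\Gamma_t}$ for all $t\ge1$.*

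*Remark* For SAMC there is nothing to prove. The idea of following an extreme weight appears in Fort et al. (2015), who follow the smallest one. We follow the largest.

*Proof* Let $M_s=\max_{j\le m}\theta_{sj}$. Call $s\ge1$ a *peak time* if $\theta_{sJ(x_s)}=M_s$, and let $N_t$ count the peak times up to $t$. Applying (3) to a coordinate that attains $M_s$ gives

$$M_s\le M_{s-1}-\gamma_s\min_j\pi_j+\gamma_s\mathbf 1\{s\text{ is a peak time}\}.$$

The update preserves the average of the $m$ coordinates, so $M_t$ is bounded below. Summing over $s\le t$ and using that the gains are non-increasing, we get

$$\Gamma_t\min_j\pi_j\le C+\Gamma_{N_t}.$$

Since $\Gamma_N=o(N)$, for each $b'>0$ there is a constant $C'$ such that $N_t\ge b'\Gamma_t-C'$ for all $t$ and on every path.

At a peak time $s$, the right side of (6) equals $c\,\psi(y)$. Thus $\mathbb P(x_{s+1}\notin A\mid\mathcal F_s)\le1-c\int_A\psi\,dx\le e^{-\rho}$, where $\rho=c\int_A\psi\,dx>0$. It follows that $\mathbf 1\{T>t\}e^{\rho N_{t-1}}$, $t\ge1$, is a supermartingale with mean at most 1. As $N_{t-1}\ge N_t-1$, we obtain $\mathbb P(T>t)\le e^{-\rho(b'\Gamma_t-C'-1)}$. Take $b'=b/\rho$. □

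Extend $G_\xi$ by zero off $\mathcal X^*$, and define the corrected error and its Lyapunov value by

$$z_t=\xi_t+\gamma_tG_{\xi_t}(x_t)\in\mathbb R_0^I,\qquad V_t=V(z_t).$$

Each coordinate of $\theta$ moves by at most $\gamma_s$ at step $s$. Together with Lemmas 6.1 and 6.2, this gives

$$0\le V_t\le Ce^{2\Gamma_t},\qquad |\xi_t|^2\le C(V_t+\gamma_t^2). \tag{9}$$

Also, by (4), $\Gamma_t\ge\log(t+1)$, and so

$$e^{-\Gamma_t}\le\gamma_{t+1}. \tag{10}$$

**Lemma 6.4** *Let $0<\alpha<a$. There are an integer $t_1$ and $\mathcal F_t$-measurable variables $R_t\ge0$ with $\mathbb ER_t\le C\gamma_{t+1}^2$ such that*

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\alpha\gamma_{t+1})V_t+R_t,\qquad t\ge t_1. \tag{11}$$

*Proof* Write $\gamma=\gamma_{t+1}$, and first work on $\{T\le t\}$. We have $|\xi_{t+1}-\xi_t|\le\gamma$ and $\gamma_t-\gamma=O(\gamma^2)$. So (5) and the bounds in (8) give

$$z_{t+1}-z_t=\gamma\big[\mathbf e(x_{t+1})+G_{\xi_t}(x_{t+1})-G_{\xi_t}(x_t)-\pi^*\big]+O(\gamma^2).$$

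The bracket is bounded. By the equation in (8), its conditional mean is $P(\xi_t)-\pi^*$, which by (7) equals $P(z_t)-\pi^*+O(\gamma)$. Expanding the exponential yields

$$\mathbb E[e^{z_{t+1,i}}\mid\mathcal F_t]\le e^{z_{ti}}\big[1+\gamma\big(P_i(z_t)-\pi_i^*\big)+C\gamma^2\big].$$

Sum over $i\in I$ and apply Lemma 6.1:

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-a\gamma)V_t+C\gamma^2(V_t+n).$$

Once $C\gamma\le a-\alpha$, the right side is at most $(1-\alpha\gamma)V_t+Cn\gamma^2$.

On $\{T>t\}$ we use $V_{t+1}\le Ce^{2\Gamma_t}$, from (9). Thus (11) holds with

$$R_t=C\gamma^2+Ce^{2\Gamma_t}\mathbf 1\{T>t\}.$$

Lemma 6.3 with $b=4$ and (10) give $\mathbb ER_t\le C\gamma^2$. □

### 6.3 Three theorems for SAMC and ASAMC

**Theorem 6.1** *Assume (C$_1$)–(C$_3$). Almost surely, $T<\infty$ and $\xi_t\to0$. Moreover, there is a finite random variable $L$ such that, almost surely,*

$$\theta_{ti}-\aleph\,\Gamma_t\to L+\log g_i-\log(\pi_i+\aleph)\quad(i\in I),\qquad \theta_{ti}\to-\infty\quad(i\notin I).$$

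*Remark* For SAMC with all $g_i>0$ we have $\aleph=0$ and a deterministic $L$, and this is Theorem 8.2 of Liang (2007). In general, subtracting $\aleph\Gamma_t$ corresponds to his modified step (ii)′.

His recentering in the box $[-B,B]^m$ does not affect Theorem 8.2. Under his assumption that the spread of the coordinates stays below $B$, each recentering puts the iterate in $[-B/2,B/2]^m$. The sequence (3) must then move by at least $B/2$ before the next one. A convergent sequence does so only finitely often.

*Proof* Lemma 6.3 gives $T<\infty$. Fix $\alpha\in(0,a)$. By (11),

$$S_t=V_t+\sum_{s=t_1}^{t-1}(\alpha\gamma_{s+1}V_s-R_s),\qquad t\ge t_1,$$

is a supermartingale. It is bounded below by $-\sum_{s\ge t_1}R_s$, which is integrable because $\sum\gamma_s^2<\infty$. Hence $S_t$ converges almost surely. Since $V_t\ge0$, the series $\sum\gamma_{s+1}V_s$ is then finite, and $V_t$ converges. Its limit is zero because $\sum\gamma_s=\infty$. By (9), $\xi_t\to0$.

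For $t\ge T$, step (3) raises the average of $\theta_{ti}$ over $I$ by exactly $\aleph\gamma_{t+1}$, and lowers each coordinate $i\notin I$ by $\pi_i\gamma_{t+1}$. The stated limits follow. □

**Theorem 6.2** *Assume (C$_1$)–(C$_3$), and let $\mu_t$ be the law of $x_t$. Then $d(p_t,p_*)\to0$ almost surely, and $d(\mu_t,p_*)\to0$.*

*Remark* The first assertion contains Theorem 8.3 of Liang (2007), since convergence in total variation implies convergence of distribution functions.

*Proof* Put $D_t=\min(1,2|\xi_t|)+\mathbf 1\{T>t\}$. By Theorem 6.1, $D_t\to0$ almost surely, and hence $\mathbb ED_t\to0$. By (5) and (7), $d(p_t,p_*)\le D_t$.

Extend $K_0$ by setting $K_0(x,\cdot)=p_*$ for $x\notin\mathcal X^*$. By (5) and (7), the conditional law of $x_{t+1}$ given $\mathcal F_t$ is within $D_t$ of $K_0(x_t,\cdot)$. The kernel $K_0$ preserves $p_*$ and dominates $\varepsilon p_*$, so it contracts $d$ by the factor $1-\varepsilon$. Therefore

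$$d(\mu_{t+1},p_*)\le(1-\varepsilon)\,d(\mu_t,p_*)+\mathbb ED_t, \tag{12}$$

and the second assertion follows. □

**Theorem 6.3** *Assume (C$_1$)–(C$_3$), and suppose that $\eta<1$ or $t_0>1/a$. Let $v_t=\frac12\sum_{i\in I}\big(p_t(E_i)-\pi_i^*\big)^2$. Then there is a constant $C$ such that, for all $t\ge1$,*

$$\mathbb E|\xi_t|^2\le C\gamma_t,\qquad \mathbb Ev_t\le C\gamma_t,\qquad d(\mu_t,p_*)\le C\sqrt{\gamma_t}.$$

*Remark* Theorem 8.4 of Liang (2007) asserts $\mathbb Ev_t\le C\gamma_t^\beta$ for all $0<\beta\le1$. This follows from the bound above because $\gamma_t\le1$. His hypotheses include $t_0>\delta^{-1/\eta}$ for some $0<\delta<\min_i\pi_i-\sum_i\pi_i^2/m$, which implies $t_0>1/a$. His conditions (B$_1$) and (B$_2$) are not used.

*Proof* The hypothesis says that $\kappa<a$. Choose $\alpha\in(\kappa,a)$, and put $\lambda=(\alpha-\kappa)/2$ and $y_t=\mathbb EV_t/\gamma_t$. Take expectations in (11) and use (4). For all large $t$,

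$$y_{t+1}\le(1-\alpha\gamma_{t+1})\frac{\gamma_t}{\gamma_{t+1}}\,y_t+C\gamma_{t+1}\le(1-\lambda\gamma_{t+1})\,y_t+C\gamma_{t+1}\le\max(y_t,C/\lambda).$$

Each $y_t$ is finite by (9), so the sequence is bounded. Then (9) gives $\mathbb E|\xi_t|^2\le C\gamma_t$.

Lemma 6.3 with $b=1$ and (10) now give $\mathbb ED_t^2\le C\gamma_t$. Since $v_t\le nD_t^2/2$, the second bound follows.

Finally, put $r_t=d(\mu_t,p_*)/\sqrt{\gamma_t}$. By (12) and $\gamma_t/\gamma_{t+1}\to1$, we have $r_{t+1}\le(1-\varepsilon/2)r_t+C$ for all large $t$. Hence $r_t$ is bounded. □
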